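# CosCut: Near-optimal smooth convex optimization from normalized gradients and consecutive cosines

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdamX rescales its updates by a bounded function of the cosine between consecutive gradients. We show that this scalar provides enough feedback for near-optimal acceleration. We construct CosCut, a momentum method that combines normalized gradients with signed weights fixed in advance. Its only adaptive component is a multiplier in $[e^{-\lambda},e^{\lambda}]$, computed from the past consecutive cosines. Given exact gradients, a horizon $N$ and a bound $R$ on the distance to a minimizer, its last iterate has error $\tilde O(LR^2/N^2)$ on every convex $L$-smooth function, for any $\lambda>0$ and in any dimension. The same method attains the optimal rate, up to logarithmic factors, for every Hölder exponent $\nu\in(0,1]$ of the gradient. It uses no function values, comparisons, gradient magnitudes or smoothness constants. The constants are large, and the result does not apply to the AdamX update itself.

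## 1 Introduction

Agreement between successive gradients is one of the oldest signals for adapting a step size. It underlies Kesten's rule [2], Rprop [3], hypergradient descent [4] and GALA [5]. AdamX, proposed by Caldas, Belo and Soares [1], uses the scale-free version of this signal: the cosine $c_t$ between the last two gradients multiplies an AMSGrad update by $e^{\lambda c_t}$. Its authors ask whether so small a signal can supply useful geometric adaptivity. They prove that a momentum-free variant with non-increasing steps keeps the usual regret rate, which leaves open how fast a method driven by this signal can be.

To isolate the signal, we remove every other source of feedback, including gradient magnitudes. On convex functions with $\nu$-Hölder gradient, normalized gradient descent has error of order $N^{-(1+\nu)/2}$ [6,7]; see [8] for its last iterate. The optimal first-order rate is $N^{-(1+3\nu)/2}$ [9,10]. For Lipschitz gradients, this is the gap between $1/N$ and $1/N^2$.

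The closest earlier methods close this gap with additional information. Nemirovski's method [11] uses exact low-dimensional minimization. Richtárik and Mahran [12] combine normalized gradients with searches over rays and planes to obtain near-optimal rates from comparisons of function values; see also [13,14]. A separate literature accelerates unnormalized gradient descent without momentum. There the best exponent for predetermined steps is $\log_2(1+\sqrt2)$ [15], and adaptive steps with full first-order information reach at least $51/40$ [16].

A search along the momentum relies on the alignment between the current gradient and that momentum. Consecutive cosines do not reveal this quantity directly. One can recover it by revisiting all earlier points, but then $N$ queries pay for only $O(\sqrt N)$ steps, and the acceleration is lost. We avoid this cost by repeatedly replacing a long accelerated run with a *single gradient* that summarizes it. One cosine then suffices to compare two runs.

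The paper makes three contributions. First, it proves that a bounded cosine controller on a fixed linear momentum scheme attains error $\tilde O(N^{-(1+3\nu)/2})$ on convex functions with $\nu$-Hölder gradient, given exact gradients and a distance bound. The same rate holds for the gradient norm. Second, it gives a feedback-free reduction that turns approximate minimization over balls into the summarizing gradient, at a constant-factor cost. Third, it extends the result to smooth strongly convex functions with a known condition number and, when the weights may also depend on the cosines, to unknown distances and horizons.

Several ingredients come from earlier work. The accelerated step follows linear coupling [17] and uses the regret bound of online gradient descent [18]. The condition imposed on inner solutions is in the spirit of Monteiro and Svaiter [19], and the relation between inner and outer radii is that of ball acceleration [20]. The shrinking balls play the role of recursive regularization [21,22], which cannot be applied directly when the scale of the objective is hidden.

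## 2 Method

We minimize a differentiable convex function $f:\mathbb R^d\to\mathbb R$. Let $u(x)=\nabla f(x)/\|\nabla f(x)\|$, with $u(x)=0$ when the gradient vanishes. Norms are Euclidean, $B(y,r)$ is a closed ball, and $\Pi_\rho$ is the projection onto $B(0,\rho)$. For iterates $\theta_0,\theta_1,\dots$, write

$$u_t=u(\theta_t),\qquad c_t=\langle u_t,u_{t-1}\rangle .$$

A *cosine-controlled momentum method* with strength $\lambda>0$ and length scale $R>0$ has the form

$$\theta_{t+1}=\theta_t-R\sum_{s=0}^{t}\beta_{t,s}\,\gamma_s u_s,\qquad \gamma_s=\Gamma_s(c_1,\dots,c_s)\in[e^{-\lambda},e^{\lambda}],\tag{1}$$

with $\gamma_0=1$. The real weights $\beta_{t,s}$ and the functions $\Gamma_s$ are fixed before $f$ is seen. Each iteration makes one gradient query, and repeated queries are counted.

This keeps the signal and the multiplier range of AdamX, with four differences:

- The gradient is normalized by its Euclidean norm.
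- The multiplier acts on a gradient as it enters the momentum.
- The controller remembers earlier cosines.
- The momentum weights are signed and vary with time.

We describe CosCut by two mutually recursive procedures. Lemma 5 puts them in the form (1). For a real budget $m\ge1$, define

$$H=\lceil\ln^2m\rceil,\qquad \eta=H^3m^{-1/4},\qquad \omega_j=\frac1{900j^4},\qquad q=\frac{1248}{1249}.$$

Fix an absolute constant $m_0\ge e^2$ such that every $m\ge m_0$ satisfies

$$q^H\le m^{-2},\qquad H^2\le \sqrt m/4,\qquad \eta H^5\le 1/5400.\tag{2}$$

For such $m$ we have $H\ge4$, $\eta\le\omega_j$ for all $j\le H$, and $\sum_{j\le H}3\eta/\omega_j\le1/2$.

**Algorithm 1: $\mathrm{Cut}(y,r,m)$**

1. If $m<m_0$, return $y-r\,u(y)$.
2. Set $y_1=y$ and $r_1=r$.
3. For each *stage* $j=1,\dots,H$:
   - Set $(x,b)\leftarrow(y_j,0)$.
   - For $i=H,H-1,\dots,1$, set $(x,b)\leftarrow\mathrm{Epoch}\big(x,\,b,\,(1+\eta)r_j,\,\lceil\sqrt m/(ij)^2\rceil,\,\sqrt m\big)$.
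   - Set $\bar x_j=x$, $\;y_{j+1}=(y_j+\bar x_j)/2$, and $r_{j+1}=(\tfrac12+\eta+\omega_j)r_j$.
4. Return $y_{H+1}$.

**Algorithm 2: $\mathrm{Epoch}(x_1,b_1,\rho,K,m')$, where $\|b_1\|\le\rho$**

1. Set $\sigma=\rho/\sqrt K$, $\;\delta=\sigma/(4K)$, $\;\tau=1/(104K)$, and $z_1=0$.
2. For $k=1,\dots,K$:
   - Compute $p_k=\mathrm{Cut}\big(x_k+\tau(z_k-b_k),\,\delta,\,m'\big)$.
   - Set $n_k=u(p_k)$ and $a_k=\langle n_k,b_k-z_k\rangle$.
   - If $a_k\ge-12\sigma$, *accept* the step: $x_{k+1}=p_k$ and $b_{k+1}=b_k+\tau(z_k-b_k)$. Otherwise keep $x_{k+1}=x_k$ and $b_{k+1}=b_k$.
   - Set $w_k=\sigma/\max\{\sigma,a_k\}$ and $z_{k+1}=\Pi_\rho(z_k-\sigma w_kn_k)$.
3. Return $(x_{K+1},b_{K+1})$.

CosCut returns $\mathrm{Cut}(\theta_0,3R,m)$, with $m$ chosen from the horizon.

The vector $b_k$ is a nominal position that ignores the displacements made inside recursive calls. As a result, all decisions of a call with budget $m$ depend on only $O(\sqrt m)$ gradients $n_k$. Their entire Gram matrix costs $O(m)$ queries.

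## 3 Convergence Guarantees for CosCut

**Scope of the analysis.** The objective is fixed and unconstrained. Gradient directions and arithmetic are exact. The main guarantee concerns the final iterate.

**Assumption 1 (Convexity and Hölder gradient).** The function $f$ is convex and has a minimizer $\theta^\star$. For some $L>0$ and $\nu\in(0,1]$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y.$$

Put $\alpha=(1+3\nu)/2\le2$. Neither algorithm uses $L$ or $\nu$.

**The recursive invariant.** We say that a budget $m$ has *quality* $A\ge1$ if, for all $y$ and all $r>0$, the point $p=\mathrm{Cut}(y,r,m)$ satisfies $\|p-y\|\le2r$ and at least one of

$$\text{(S)}\quad\langle u(p),y-p\rangle\ge r/2,\qquad\qquad\text{(G)}\quad\|\nabla f(p)\|\le ALr^\nu m^{-\alpha}.$$

Thus the gradient at $p$ either separates $y$ from the minimizers with a margin or is small. We will use the elementary inequality

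$$\left\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\right\|\le\frac{2\|g-g'\|}{\|g\|}\qquad(g,g'\ne0).\tag{3}$$

**Lemma 1 (Small budgets).** *Every budget $m<m_0$ has quality $5m_0^2$.*

*Proof.* Here $p=y-ru(y)$. If $\|\nabla f(y)\|\ge4Lr^\nu$, then (3) gives $\|u(p)-u(y)\|\le1/2$, which implies (S). Otherwise $\|\nabla f(p)\|\le5Lr^\nu$, which implies (G). ∎

### From Cuts to Minimization over a Ball

**Lemma 2 (One epoch).** *Suppose $m'$ has quality $A$. In Algorithm 2, put $E=AL\delta^\nu(m')^{-\alpha}$ and $o=x_1-b_1$. Then*

$$\|b_{K+1}\|\le\rho,\qquad\|x_{K+1}-b_{K+1}-o\|\le\sigma/2.$$

*Moreover, every number $F\ge\min_{B(o,\rho)}f$ satisfies*

$$f(x_{K+1})-F\le q\,\big(f(x_1)-F\big)+\sigma E.$$

*Proof.* All $z_k$ and $b_k$ lie in $B(0,\rho)$. Each recursive call moves at most $2\delta$ from its center, so $\|x_k-b_k-o\|\le2\delta(k-1)$. Since $2\delta K=\sigma/2$, this proves the first two claims. It also gives

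$$p_k=o+b_k+\tau(z_k-b_k)+d_k,\qquad\|d_k\|\le\sigma/2.$$

All $x_k$ and $p_k$ therefore lie in $B(o,\rho+\sigma/2)$. Let $x^\circ$ minimize $f$ on this ball, and write $x^\circ=o+z^\circ+d^\circ$ with $\|z^\circ\|\le\rho$ and $\|d^\circ\|\le\sigma/2$. Put $G_k=\|\nabla f(p_k)\|$ and $v_k=\langle n_k,p_k-x^\circ\rangle$. Convexity gives

$$0\le f(p_k)-f(x^\circ)\le G_kv_k.\tag{4}$$

In particular $v_k\ge0$, since $v_k=0$ when $G_k=0$.

*Counting useful steps.* Projection is nonexpansive and $0<w_k\le1$, so

$$\|z_{k+1}-z^\circ\|^2\le\|z_k-z^\circ\|^2-2\sigma w_k\langle n_k,z_k-z^\circ\rangle+\sigma^2.$$

Summing and using $\rho^2=K\sigma^2$ yields $\sum_kw_k\langle n_k,z_k-z^\circ\rangle\le K\sigma$. The expressions for $p_k$ and $x^\circ$ also give

$$v_k\le\langle n_k,z_k-z^\circ\rangle+(1-\tau)a_k+\sigma .$$

Because $w_k\max\{a_k,0\}\le\sigma$, we obtain

$$\sum_{k=1}^Kw_k\Big(v_k+(1-\tau)\max\{-a_k,0\}\Big)\le3K\sigma.$$

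The summands are nonnegative, so at least $K/2$ of them are at most $6\sigma$. Call these steps *useful*. A rejected step has $w_k=1$ and $(1-\tau)(-a_k)>6\sigma$. Hence every useful step is accepted and satisfies

$$v_k\le6\max\{\sigma,a_k\}.\tag{5}$$

*Descent.* Let $\tilde y=x_k+\tau(z_k-b_k)$ be the center of the $k$-th call. We claim that

$$\langle\nabla f(p_k),\tilde y-p_k\rangle\ge G_k\delta/2-3\delta E.$$

This is immediate under (S). Under (G), the left side is at least $-2\delta G_k$ and $G_k\le E$, which gives the claim.

Now $\langle n_k,x_k-\tilde y\rangle=\tau a_k$ and $\delta/2=13\tau\sigma$. Convexity therefore gives

$$f(x_k)\ge f(p_k)+\tau G_k(a_k+13\sigma)-3\delta E.$$

Put $\Delta_k=f(x_k)-f(x^\circ)\ge0$. On an accepted step, $a_k+13\sigma\ge\max\{\sigma,a_k\}$, so

$$\Delta_{k+1}\le\Delta_k-\tau G_k\max\{\sigma,a_k\}+3\delta E.$$

Thus every step satisfies $\Delta_{k+1}\le\Delta_k+3\delta E$. By (4) and (5), useful steps satisfy the stronger inequality $(1+\tau/6)\Delta_{k+1}\le\Delta_k+3\delta E$.

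The product of the factors $1+\tau/6$ over the useful steps is at least $1+\tau K/12=1/q$. Consequently,

$$\Delta_{K+1}\le q\Delta_1+3K\delta E\le q\Delta_1+\sigma E.$$

The lemma follows because $f(x^\circ)\le F$. ∎

In the next two lemmas, consider a call $\mathrm{Cut}(y,r,m)$ with $m\ge m_0$. For $j\le H+1$, let $x_j^\star$ minimize $f$ on $B(y_j,r_j)$, and put $M_j=\|\nabla f(x_j^\star)\|$.

**Lemma 3 (One stage).** *There is an absolute constant $C_1$ such that, if $\sqrt m$ has quality $A$, then every $j\le H$ satisfies*

$$\|\bar x_j-y_j\|\le(1+2\eta)r_j,\qquad f(\bar x_j)\le f(x_j^\star)+r_j(\eta M_j+e_j),$$

*where $e_j=C_1Aj^4Lr_j^\nu m^{-\alpha}$.*

*Proof.* Throughout the stage, $\rho=(1+\eta)r_j\le2r_j$. Epoch $i$ has $K\ge\sqrt m/(ij)^2$. By Lemma 2, it moves $x-b$ by at most $\sigma/2\le r_jH^2m^{-1/4}$. Over all $H$ epochs, $x-b$ thus stays within $\eta r_j$ of $y_j$. Since $\|b\|\le\rho$, this proves the first claim.

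It also shows that $B(y_j,r_j)\subseteq B(o,\rho)$ in every epoch, so Lemma 2 applies with $F=f(x_j^\star)$. As $\delta\le\rho K^{-3/2}$, the error term of epoch $i$ is

$$\sigma E\le AL\rho^{1+\nu}(K\sqrt m)^{-\alpha}\le4A(ij)^4Lr_j^{1+\nu}m^{-\alpha}.$$

The initial gap satisfies

$$f(y_j)-f(x_j^\star)\le r_j\|\nabla f(y_j)\|\le r_j(M_j+Lr_j^\nu).$$

Epoch $i$ is followed by $i-1$ further epochs. Hence

$$f(\bar x_j)-f(x_j^\star)\le q^Hr_j(M_j+Lr_j^\nu)+4Aj^4Lr_j^{1+\nu}m^{-\alpha}\sum_{i\ge1}i^4q^{i-1}.$$

By (2), $q^H\le\min\{\eta,m^{-\alpha}\}$. We may take $C_1=1+4\sum_{i\ge1}i^4q^{i-1}$. ∎

### From Minimization over Balls to a Single Gradient

An approximate minimizer over a ball need not have an informative gradient. The stages of Algorithm 1 correct this. The extra radius $\omega_jr_j$ is large enough to keep small gradients small, and small enough to keep large gradients from turning.

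**Lemma 4 (Squaring the budget).** *There is a constant $C_2\ge1$, depending only on $\nu$, such that if $m\ge m_0$ and $\sqrt m$ has quality $A$, then $m$ has quality $C_2A$.*

*Proof.* Let $p=y_{H+1}$ and $h_j=(y_j-\bar x_j)/r_j$. By Lemma 3 and (2),

$$\|h_j\|\le1+2\eta,\qquad \frac12\le\frac{r_{j+1}}{r_j}\le\frac12+2\omega_j<0.51,\qquad y-p=\frac12\sum_{j=1}^Hr_jh_j.\tag{6}$$

Summing the geometric series gives $\|p-y\|\le2r$. Define

$$S=\sum_{j=1}^H\frac{e_j}{\omega_j}+900Lr_{H+1}^\nu.$$

By (6),

$$S\le900ALr^\nu m^{-\alpha}\Big(C_1\sum_{j\ge1}j^8\,0.51^{\nu(j-1)}+\sup_{s\ge1}s^2\,0.51^{\nu\ln^2s}\Big).$$

The bracket is finite because $\nu>0$. It therefore suffices to prove that either (S) holds or $\|\nabla f(p)\|\le5S$.

Put $n_j^\star=u(x_j^\star)$. If $M_j>0$, optimality on the ball gives $x_j^\star=y_j-r_jn_j^\star$. In all cases, convexity gives

$$f(x)\ge f(x_j^\star)+M_j\big(r_j+\langle n_j^\star,x-y_j\rangle\big)\qquad\text{for all }x.\tag{7}$$

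We also have

$$\|\nabla f(p)-\nabla f(x_{H+1}^\star)\|\le Lr_{H+1}^\nu\le S/900.\tag{8}$$

Since $\|\bar x_j-y_{j+1}\|\le r_{j+1}-\omega_jr_j$, inequality (7) with index $j+1$ gives

$$f(\bar x_j)\ge f(x_{j+1}^\star)+\omega_jr_jM_{j+1}.\tag{9}$$

*Case 1: $M_j<S$ for some $j\le H+1$.* For every $i\le H$ we have $\|x_{i+1}^\star-y_i\|\le(1+2\eta+\omega_i)r_i$. By (7),

$$f(x_{i+1}^\star)\ge f(x_i^\star)-(2\eta+\omega_i)r_iM_i.$$

Combining this with (9) and Lemma 3 yields

$$M_{i+1}\le\Big(1+\frac{3\eta}{\omega_i}\Big)M_i+\frac{e_i}{\omega_i}.$$

The product of the factors $1+3\eta/\omega_i$ is at most $e^{1/2}<2$. Iterating from $i=j$ gives $M_{H+1}\le4S$. Then (8) gives $\|\nabla f(p)\|\le5S$.

*Case 2: $M_j\ge S$ for all $j\le H+1$.* Now $\eta M_j+e_j\le2\omega_jM_j$ for $j\le H$. By (7) and Lemma 3,

$$f(x)\le f(\bar x_j)\quad\Longrightarrow\quad\langle n_j^\star,y_j-x\rangle\ge(1-2\omega_j)r_j.\tag{10}$$

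Taking $x=\bar x_j$ gives $\langle n_j^\star,h_j\rangle\ge1-2\omega_j$. Therefore

$$\|h_j-n_j^\star\|^2\le(1+2\omega_j)^2+1-2(1-2\omega_j)\le9\omega_j.$$

By (9), we may also take $x=x_{j+1}^\star$ in (10). For this point, $y_j-x=r_jh_j/2+r_{j+1}n_{j+1}^\star$, so

$$\frac{r_{j+1}}{r_j}\langle n_j^\star,n_{j+1}^\star\rangle\ge\frac12-3\omega_j.$$

Together with (6), this gives $1-\langle n_j^\star,n_{j+1}^\star\rangle\le10\omega_j$, and hence $\|n_{j+1}^\star-n_j^\star\|\le5\sqrt{\omega_j}$.

Finally, (3) and (8) give $\|u(p)-n_{H+1}^\star\|\le2/900$. For every $j\le H$, we conclude that

$$\|u(p)-h_j\|\le\frac2{900}+5\sum_{i\ge1}\sqrt{\omega_i}+3\sqrt{\omega_1}=\frac2{900}+\frac{\pi^2}{36}+\frac1{10}<0.4.$$

As $u(p)$ is a unit vector, $\langle u(p),h_j\rangle\ge0.6$. By (6),

$$\langle u(p),y-p\rangle\ge0.6\,(1-2^{-H})\,r\ge r/2,$$

which is (S). ∎

### Realization with a Bounded Cosine Controller

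**Lemma 5 (Fixed weights and query count).** *For every $\lambda>0$ and $m\ge1$, a method of the form (1) reaches $\mathrm{Cut}(\theta_0,3R,m)$ after a fixed number of queries, which is at most*

$$T(m)=8m\ln^4(em).$$

*Its weights and controller depend only on $m$ and $\lambda$.*

*Proof.* All length parameters are fixed multiples of $R$, and all decisions depend only on ratios of lengths. We may therefore take $R=1$.

Call a vector *available* if it is a linear combination of the vectors $\gamma_su_s$ obtained so far, with coefficients fixed in advance. Call a point $x$ available if $x-\theta_0$ is. The methods (1) are exactly those whose iterates are available points: the weights $\beta_{t,s}$ are the differences of successive coefficient lists.

We use two operations, each costing two queries. Multipliers equal $1$ unless stated otherwise.

- **Read.** Query available points $x$ and $x'$ consecutively. The controller learns $\langle u(x),u(x')\rangle$.
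- **Write.** Let $x$ be available. Let $\xi$ be a number known to the controller, with $|\xi|\le\Xi$ for a fixed $\Xi>0$. Query $x$ twice, with multipliers $1$ and $1+(1-e^{-\lambda})\xi/\Xi$. Both lie in $[e^{-\lambda},e^\lambda]$. A fixed multiple of the difference of the two weighted answers equals $\xi u(x)$, so this vector becomes available.

We prove the following statement by induction on the recursion depth. If $y$ is available and $r,m$ are fixed, then $p=\mathrm{Cut}(y,r,m)$ can be computed with a fixed number $Q(m)$ of queries, and $p-y$ is a fixed combination of the weighted answers to those queries. For $m<m_0$ this holds with $Q(m)=1$.

Let $m\ge m_0$. By (2), the total number of steps in the epochs of this call is

$$n=\sum_{i,j\le H}\lceil\sqrt m/(ij)^2\rceil\le(\pi^2/6)^2\sqrt m+H^2\le3\sqrt m.$$

The controller maintains the Gram matrix of the at most $n$ directions $n_k$ found in these steps. It also maintains the coefficients of $z_k$ and $b_k$ in terms of those directions. These coefficients lie in $[-2r,0]$, because $\sigma\le2r$, projection multiplies by a number in $(0,1]$, and $b_k$ is updated by convex combinations.

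Suppose $x_k$ is available. We execute step $k$ as follows.

1. Make $z_k-b_k$ available with at most $n$ writes. The center $\tilde y=x_k+\tau(z_k-b_k)$ is then available.
2. Run the recursive call with $Q(\sqrt m)$ queries. Now $p_k$ is available.
3. Complete the Gram matrix, including its diagonal, with at most $n$ reads. This determines $a_k$, $w_k$, the projection factor and the acceptance bit $\chi\in\{0,1\}$. It thus determines the coefficients of $z_{k+1}$ and $b_{k+1}$.
4. Make $x_{k+1}-x_k=\chi\tau(z_k-b_k)+\chi(p_k-\tilde y)$ available. The first term needs at most $n$ writes. By induction, $p_k-\tilde y=\sum_s\zeta_s\gamma_su(\theta_s)$, where $s$ ranges over the queries of the recursive call and the $\zeta_s$ are fixed. The numbers $\chi\zeta_s\gamma_s$ are known to the controller and bounded in advance, so the second term needs at most $Q(\sqrt m)$ writes.

The same reads and writes are performed whatever the value of $\chi$. The displacement $p-y$ is a fixed combination of the vectors made available in item 4. This completes the induction and gives

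$$Q(m)\le n\big(3Q(\sqrt m)+6n\big)\le9\sqrt m\,Q(\sqrt m)+54m.$$

Consequently,

$$\frac{Q(m)}m+7\le9\Big(\frac{Q(\sqrt m)}{\sqrt m}+7\Big).$$

Since $m_0\ge e^2$, the recursion depth $D$ satisfies $2^D\le\ln(em)$. Hence $Q(m)\le8m\,9^D\le T(m)$. The first query is $\theta_0$, as (1) requires. ∎

### Accelerated Rate for CosCut

**Theorem 1 (Near-optimal rate from consecutive cosines).** *For every $N\ge1$ and $\lambda>0$, there are weights $\beta_{t,s}$ and functions $\Gamma_s$, depending only on $N$ and $\lambda$, with the following property. In every dimension, for every $f$ satisfying Assumption 1 and every $R>0$ with $\|\theta_0-\theta^\star\|\le R$, the method (1) satisfies*

$$f(\theta_N)-f(\theta^\star)\le C\,\frac{LR^{1+\nu}\ln^C(eN)}{N^{(1+3\nu)/2}},\qquad \|\nabla f(\theta_N)\|\le C\,\frac{LR^{\nu}\ln^C(eN)}{N^{(1+3\nu)/2}},$$

*where $C$ depends only on $\nu$.*

*Proof.* Set $m=\max\{1,\,N/(8\ln^4(eN))\}$. If $m=1$, the call $p=\mathrm{Cut}(\theta_0,3R,m)$ uses one query. Otherwise it uses at most $T(m)\le N$ queries by Lemma 5. Padding with zero steps gives $\theta_N=p$.

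By Lemmas 1 and 4 and the bound $2^D\le\ln(em)$ on the depth, the budget $m$ has quality

$$A(m)=5m_0^2\,(\ln(em))^{\log_2C_2}.\tag{11}$$

Convexity gives $\langle u(p),p-\theta^\star\rangle\ge0$. Therefore

$$\langle u(p),\theta_0-p\rangle\le\langle u(p),\theta_0-\theta^\star\rangle\le\|\theta_0-\theta^\star\|.\tag{12}$$

The right side is less than $3R/2$, so (S) fails. Thus (G) holds:

$$\|\nabla f(p)\|\le A(m)L(3R)^\nu m^{-\alpha}.$$

Moreover, $\|p-\theta^\star\|\le7R$, so $f(p)-f(\theta^\star)\le7R\|\nabla f(p)\|$. Substituting the value of $m$ proves both bounds. ∎

**Remark 1 (Optimality).** For $\nu=1$ and $d\ge2N+1$, every method whose iterates stay in $\theta_0$ plus the span of the observed gradients has worst-case error at least $3LR^2/(32(N+1)^2)$ [6, Theorem 2.1.7]. More generally, $(1+3\nu)/2$ is the optimal dimension-free exponent even with full first-order information [9,10]. Restricting all feedback to consecutive cosines therefore costs at most a polylogarithmic factor.

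**Remark 2 (Strength and invariance).** The error bounds do not depend on $\lambda$. A weaker controller only requires larger weights. The iterates are unchanged if each gradient is multiplied by an arbitrary positive number. In particular, they are the same for $f$ and for $\varphi\circ f$ whenever $\varphi'>0$.

### Strong Convexity and Unknown Distance

**Proposition 1 (Linear convergence).** *Suppose $\nu=1$ and $f$ is also $\mu$-strongly convex. Given $\kappa\ge L/\mu$, a bound $R\ge\|\theta_0-\theta^\star\|$ and $\varepsilon\in(0,1/2]$, a method of the form (1) reaches distance at most $\varepsilon R$ from $\theta^\star$ in $O(\sqrt\kappa\,\ln^{C}(e\kappa)\ln(1/\varepsilon))$ queries, for an absolute constant $C$.*

*Proof.* By Theorem 1, a horizon $N=O(\sqrt\kappa\ln^C(e\kappa))$ gives $\|\nabla f(\theta_N)\|\le LR/(2\kappa)$. Strong convexity then gives $\|\theta_N-\theta^\star\|\le R/2$. Concatenate $\lceil\log_2(1/\varepsilon)\rceil$ runs with radii $R,R/2,\dots$. The result is again of the form (1). ∎

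**Proposition 2 (Unknown distance and horizon).** *Allow the weights in (1) to depend on the past cosines as well. There is a method that is given only $\theta_0$ and an arbitrary $r_0>0$, and maintains an output point with the following property. Under Assumption 1, put*

$$\bar R=\max\{r_0,\|\theta_0-\theta^\star\|\},\qquad\ell=\log_2(16\bar R/r_0).$$

*After any number $N\ge1$ of queries, the output satisfies both bounds of Theorem 1 with $R=\bar R$, a possibly larger $C$, and an additional factor $\ell^\alpha$.*

*Proof.* Start with $r=r_0$, $m=1$ and output $\theta_0$. In each round, compute $p=\mathrm{Cut}(\theta_0,r,m)$, padded to use at least $m$ queries. The vector $\theta_0-p$ is a known combination of at most $T(m)$ gradient directions, so (S) can be tested with at most $T(m)$ reads. If (S) holds, double $r$. Otherwise make $p$ the output and double $m$.

By (12), (S) requires $r\le2\bar R$. Hence $r\le4\bar R$ throughout, and $r$ is doubled at most $\ell-2$ times.

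Let $m$ be the budget of the first round not completed after $N$ queries. A round with budget $m$ costs at most $3T(m)$, and $T(2m)\ge2T(m)$. Thus $N\le3\ell T(m)$. The padding gives $m\le2N$, and so

$$m\ge \frac{N}{24\,\ell\ln^4(2eN)}.$$

If $m\ge2$, the current output satisfies (G) with budget $m/2$ and radius at most $4\bar R$. If $m=1$, the output is $\theta_0$, whose gradient has norm at most $L\bar R^\nu$. In both cases it lies within $9\bar R$ of $\theta^\star$. The bounds follow from (11) and convexity. ∎

## 4 Conclusions

For deterministic convex problems with Hölder gradients, consecutive cosines provide enough feedback to attain the optimal first-order rates up to logarithmic factors. Given a distance bound and a horizon, this feedback can enter entirely through a multiplier arbitrarily close to one, acting on normalized gradients in a fixed linear momentum scheme.

CosCut is a complexity result rather than a practical optimizer. Its constants are very large, it revisits earlier points, and its controller has a long memory. We have not proved that feedback is necessary for these rates, or that the logarithmic factors are unavoidable. We also do not know whether the memoryless multiplier $e^{\lambda c_t}$ of AdamX, or nonnegative momentum weights, can achieve the same exponent.
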